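# On the dynamic selection of tolerances in inexact Newton regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieder's inexact Newton method `REGINN` comes with a feedback rule which computes each tolerance from the two preceding numbers of inner iterations. The known convergence results require tolerances bounded away from zero, and the rule enforces no such bound. We ask whether the method regularizes when it is run with this rule. We work under the factorization condition on the derivative used in the original analysis, with a scaled operator and a safeguard above the noise level. The answer depends on the inner scheme and on the smoothness of the initial error. A source condition with index function $f_\star$ and a small source element suffices, where, up to constants,

- $f_\star(t)=1/|\log t|$ for the Landweber iteration,
- $f_\star(t)=\log|\log t|/|\log t|$ for the Tikhonov–Phillips method,
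- $f_\star(t)=\exp\big(-\sqrt{\log(\gamma\mu_{\max})\log t}\,\big)$ for conjugate gradients.

Here $\gamma$ and $\mu_{\max}$ are parameters of the rule. All three thresholds are sharp: if $f/f_\star\to\infty$ at zero, the iteration can break down for arbitrarily small source elements. The third function also suffices for the $\nu$-methods with $\nu\geqslant1$ and for the truncated singular value decomposition. For all five schemes, small Hölder source conditions with exponent at most $1/2$ give the optimal order of convergence.

## 1. Introduction

Let $F:\mathsf D(F)\subset X\to Y$ be a nonlinear operator between real Hilbert spaces. We want to recover $x^\dagger$ from the ill-posed equation

$$F(x)=y^\delta,\qquad \|y^\delta-F(x^\dagger)\|\leqslant\delta, \tag{1.1}$$

where $\delta>0$ is known. Algorithm `REGINN` of Rieder [15] linearizes (1.1) at the current iterate $x_k$. It then applies a regularization scheme to the linear equation until the relative residual falls below a tolerance $\mu_k$.

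Two different versions of this algorithm appear in [15]. The version which is analysed has tolerances above a positive bound determined by the nonlinearity. The version which is recommended for computation obtains $\mu_k$ by feedback [15, section 6]. It raises the tolerance when the number of inner steps grows, multiplies it by $\gamma\leqslant1$ when this number drops, and always applies a further factor $\mu_{\max}<1$. Nothing in the rule keeps $\mu_k$ away from zero. On the other hand, smaller tolerances ought to cost more inner steps, so the rule might correct itself. *Does it?*

We show that it does so only to a limited extent, which can be measured exactly. Let $A=F'(x^\dagger)$ and consider the source condition

$$x^\dagger-x_0=f(A^*A)w, \tag{1.2}$$

where $f$ is an index function, that is, continuous, nondecreasing and vanishing exactly at $0$. Put $\ell=-\log(\gamma\mu_{\max})$. We associate with each inner scheme a function $f_\star$.

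| Inner scheme | Order of $f_\star(t)$ as $t\to0$ |
|---|---|
| Landweber | $1/\lvert\log t\rvert$ |
| Tikhonov–Phillips | $\log\lvert\log t\rvert/\lvert\log t\rvert$ |
| Conjugate gradients (*cg*) | $\exp\big(-\sqrt{\ell\,\lvert\log t\rvert}\,\big)$ |

Under the assumptions of section 2, `REGINN` with the feedback rule is a regularization if $f=\mathcal O(f_\star)$ and $\|w\|$ is small (theorem 6.1). If $f/f_\star\to\infty$, no smallness of $\|w\|$ prevents a breakdown (theorem 7.5). For instance, the logarithmic source condition $f(t)=|\log t|^{-p}$ is sufficient exactly for $p\geqslant1$ with Landweber, exactly for $p>1$ with Tikhonov–Phillips, and for no $p$ with *cg*. No $p$ is sufficient either for the $\nu$-method with $\nu=1$ and $\mu_{\rm start}\leqslant0.1$, a setting used in the experiments of [15].

Section 2 fixes the algorithm and the assumptions. In sections 3 and 4 we show that a Newton step is harmless as long as its tolerance dominates a bound for the current error. Section 5 limits the speed at which the rule can drive the tolerances to zero. Comparing the two quantities gives the regularization property and convergence rates (section 6). The counterexamples are constructed in section 7. Earlier work is discussed in the last section.

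## 2. The algorithm and the standing assumptions

Let $F$ be continuously Fréchet differentiable on a ball $B_\rho(x^\dagger)\subset\mathsf D(F)$. As in [6, 15] we assume that there are operators $Q(x,\tilde x)\in\mathcal L(Y)$ with

$$F'(x)=Q(x,\tilde x)F'(\tilde x),\qquad \|I-Q(x,\tilde x)\|\leqslant C_Q\|x-\tilde x\| \tag{2.1}$$

on this ball. We also assume the scaling $\|F'(x)\|^2\leqslant\theta<1$ there. Integration of (2.1) gives

$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\leqslant \tfrac12C_Q\|x-\tilde x\|\,\|F'(\tilde x)(x-\tilde x)\|. \tag{2.2}$$

In sections 3 to 6 we shrink $\rho$ so that $C_Q\rho\leqslant1/2$. We write

$$e_k=x^\dagger-x_k,\quad A_k=F'(x_k),\quad T_k=A_kA_k^*,\quad b_k=y^\delta-F(x_k),\quad d_k=\|b_k\|.$$

An inner scheme is given by functions $g_r$, $r\in\mathbb N_0$, with $g_0=0$. Its residual functions are $p_r(t)=1-tg_r(t)$. Step $k$ of `REGINN` reads

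$$i_k=\min\{r\in\mathbb N:\|p_r(T_k)b_k\|<\mu_kd_k\},\qquad x_{k+1}=x_k+s_k,\qquad s_k=A_k^*g_{i_k}(T_k)b_k. \tag{2.3}$$

The iteration stops at the first index $N(\delta)$ with $d_{N(\delta)}\leqslant R\delta$.

We admit two kinds of inner schemes. A *linear scheme* satisfies, on $[0,1]$ and for some $\alpha>0$,

$$|g_r(t)|\leqslant C_gr^\alpha,\qquad |p_r(t)|\leqslant1,\qquad t\,|p_r(t)|\leqslant C_pr^{-\alpha}. \tag{2.4}$$

Examples with $\alpha=1$ are the Landweber iteration, $p_r(t)=(1-t)^r$, the Tikhonov–Phillips method, $p_r(t)=1/(1+rt)$, and the truncated singular value decomposition. The $\nu$-methods, $\nu\geqslant1$, satisfy (2.4) with $\alpha=2$; see [15, example 4.3]. The second kind is *cg*, for which $p_r$ minimizes $\|p(T_k)b_k\|$ among all polynomials of degree at most $r$ with $p(0)=1$.

The feedback rule has parameters $\mu_{\rm start},\mu_{\max}\in\,]0,1[$ and $\gamma\in\,]0,1]$. Put $\tilde\mu_0=\tilde\mu_1=\mu_{\rm start}$ and

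$$\tilde\mu_k=\begin{cases}1-\dfrac{i_{k-2}}{i_{k-1}}(1-\mu_{k-1}),& i_{k-1}\geqslant i_{k-2},\\[2mm] \gamma\mu_{k-1},&i_{k-1}<i_{k-2},\end{cases}\quad(k\geqslant2),\qquad \mu_k=\mu_{\max}\max\Big\{\frac{R\delta}{d_k},\tilde\mu_k\Big\}. \tag{2.5}$$

The safeguard $R\delta/d_k$ is printed with $d_{k-1}$ in [15, (6.2)]. We use $d_k$, which agrees with the tables of that paper. We always assume $R\mu_{\max}>1$ and abbreviate

$$m=\mu_{\max},\quad \mu_*=m\mu_{\rm start},\quad\lambda=\gamma m=\mathrm e^{-\ell},\quad\tau=\sqrt{mR},\quad D_k=\mu_kd_k.$$

As long as $d_k>R\delta$ we have

$$\tau^2\delta\leqslant D_k,\qquad\mu_k\leqslant m. \tag{2.6}$$

Moreover $\mu_0,\mu_1\geqslant\mu_*$, and both branches of (2.5) satisfy

$$\mu_k\geqslant\lambda\mu_{k-1},\qquad i_{k-2}\geqslant(1-\mu_k/m)\,i_{k-1},\qquad k\geqslant2. \tag{2.7}$$

Finally we define the threshold functions. For $s\geqslant0$ let

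$$\Phi(s)=\begin{cases}1/(1+s)&\text{for Landweber},\\ \log(\mathrm e+s)/(\mathrm e+s)&\text{for Tikhonov–Phillips},\\ \exp(-\sqrt{2\ell s})&\text{for } cg \text{ and all other linear schemes},\end{cases}\qquad f_\star(t)=\Phi\big(\tfrac12|\log t|\big), \tag{2.8}$$

with $f_\star(0)=0$. Generic positive constants $C$ and $c$ depend only on $C_Q$, $\rho$, $\theta$, the inner scheme, the parameters of the algorithm and an exponent $\vartheta$ introduced in section 4.

## 3. Analysis of the inner loop

The following lemma shows that the inner loop hardly enlarges a source element if it stops well above the perturbation in its data.

**Lemma 3.1.** *Let $B\in\mathcal L(X,Y)$, $\|B\|\leqslant1$, $T=BB^*$, and*

$$b=Bh+Tw+\xi,\qquad 0<D\leqslant\|b\|,\qquad\|\xi\|\leqslant D/\tau.$$

*Put $M=\|w\|+\|h\|^2/D$. For any linear scheme and for cg there is a smallest $r\geqslant1$ with $\|p_r(T)b\|<D$, and $v=g_r(T)b$ has the following properties.*

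*(a) $\|v\|\leqslant CM$. For a linear scheme also $r^\alpha\leqslant CM/D$.*

*(b) If $0\leqslant\epsilon\leqslant1$, $\|\xi\|\leqslant\epsilon D$ and $\|h\|^2\leqslant\epsilon^2D\|w\|$, then $\|w-v\|\leqslant(1+C\sqrt\epsilon)\|w\|$.*

**Proof.** Since $\|h\|\leqslant\sqrt{MD}$ and $\tau>1$, we have for every number $\pi>0$

$$D\leqslant\|\xi\|+C\big(\pi^{-1/2}\|h\|+\pi^{-1}\|w\|\big)\quad\Longrightarrow\quad\pi\leqslant CM/D. \tag{3.1}$$

In particular $1\leqslant CM/D$, because $D\leqslant\|b\|$. Let $z_j=p_j(T)b$.

*Linear schemes.* By (2.4),

$$\|z_j\|\leqslant\|\xi\|+C\big(\pi_j^{-1/2}\|h\|+\pi_j^{-1}\|w\|\big) \tag{3.2}$$

with $\pi_j=j^\alpha$. Hence $r$ is finite, and (3.1) gives $r^\alpha\leqslant CM/D$. We have $w-v=p_r(T)w-g_r(T)(Bh+\xi)$, and $\sqrt t\,|g_r(t)|\leqslant Cr^{\alpha/2}$. Therefore

$$\|w-v\|\leqslant\|w\|+C\|h\|\sqrt{M/D}+CM\|\xi\|/D.$$

This proves (a). It also proves (b), where $M\leqslant2\|w\|$.

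*Conjugate gradients.* The index $r$ is finite by comparison with the Landweber iteration. A least-squares solution is not reached before step $r$, because its residual is at most $\|\xi\|<D$. Put $\pi_j=g_j(0)$. For $1\leqslant j\leqslant r$ we use the following standard facts, see [2, chapter 7] and [13].

- The residuals satisfy
$$\langle z_j,q(T)b\rangle=q(0)\|z_j\|^2\qquad\text{for }\deg q\leqslant j. \tag{3.3}$$
- The polynomial $p_j$ has $j$ positive zeros, whose reciprocals add up to $\pi_j$. Thus $0\leqslant p_j\leqslant1$ and $0\leqslant g_j\leqslant\pi_j$ on $[0,1/\pi_j]$.
- We have $\pi_j>\pi_{j-1}$, and $(g_j-g_{j-1})/(\pi_j-\pi_{j-1})$ is a convex combination of $p_0,\dots,p_{j-1}$.
- There is a function $\varphi_j$ with $\|z_j\|\leqslant\|\varphi_j(T)b\|$, $|\varphi_j|\leqslant1$ and $t^a\varphi_j(t)^2\leqslant a^a\pi_j^{-a}$ for $a>0$.

The last fact gives (3.2), so $\pi_{r-1}\leqslant CM/D$. Let $\mathcal E_\beta$ be the spectral projector of $T$ for $[0,\beta]$. Choose $\beta=cD/M$ with $c$ so small that

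$$\beta\pi_{r-1}\leqslant1,\qquad\|\mathcal E_\beta b\|\leqslant\|\xi\|+\sqrt\beta\|h\|+\beta\|w\|\leqslant\tfrac12(1+\tau^{-1})D.$$

Let $\Delta=\pi_r-\pi_{r-1}$ and $u=(g_r-g_{r-1})/\Delta$. By (3.3),

$$\Delta\|B^*u(T)b\|^2=\langle z_{r-1}-z_r,u(T)b\rangle\leqslant\|z_{r-1}\|^2 .$$

The minimality of $z_{r-1}$ and $D\leqslant\|z_{r-1}\|$ now give

$$\|z_{r-1}\|\leqslant\|u(T)b\|\leqslant\|\mathcal E_\beta b\|+\beta^{-1/2}\|B^*u(T)b\|\leqslant\big(\tfrac12(1+\tau^{-1})+(\beta\Delta)^{-1/2}\big)\|z_{r-1}\|.$$

Hence $\Delta\leqslant C/\beta$ and $\pi_r\leqslant CM/D$. We decrease $c$ so that $\beta\pi_r\leqslant1$. Then $\|\mathcal E_\beta v\|\leqslant\pi_r\|\mathcal E_\beta b\|\leqslant CM$. Further,

$$T(w-v)=z_r-Bh-\xi \tag{3.4}$$

yields $\|(I-\mathcal E_\beta)(w-v)\|\leqslant2D/\beta+\|h\|/\sqrt\beta\leqslant CM$. This proves (a).

For (b) we may assume $\epsilon>0$. Put $\beta'=\sqrt\epsilon\,\beta$ and $S=(T+\beta'I)^{-1}$. We claim that $\langle Sz_r,v\rangle\geqslant0$. With $a=g_r(-\beta')/p_r(-\beta')\geqslant0$ we can write $g_r=ap_r+(t+\beta')q$, where $q$ is a polynomial of degree less than $r$. We have $q(0)=(\pi_r-a)/\beta'\geqslant0$, because

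$$a\beta'=1-1/p_r(-\beta')\leqslant\log p_r(-\beta')\leqslant\pi_r\beta'.$$

By (3.3), $\langle Sz_r,v\rangle=a\langle Sz_r,z_r\rangle+q(0)\|z_r\|^2\geqslant0$, as claimed.

The hypotheses of (b) imply

$$\|S(Bh+\xi)\|\leqslant\|h\|/\sqrt{\beta'}+\|\xi\|/\beta'\leqslant C\sqrt\epsilon M,\qquad\|Sb\|\leqslant CM.$$

Splitting the spectrum at $\beta$ we get $\|\beta'Sv\|\leqslant\pi_r\beta'\|Sb\|+\sqrt\epsilon\|v\|\leqslant C\sqrt\epsilon M$. By (3.4),

$$w-v=\beta'S(w-v)+Sz_r-S(Bh+\xi).$$

Consequently $\langle w-v,v\rangle\geqslant-C\sqrt\epsilon M^2$. Now (b) follows from $\|w-v\|^2\leqslant\|w\|^2-2\langle w-v,v\rangle$. □

## 4. Analysis of the outer iteration

Fix $\vartheta\in\,]0,1/2[$. In the spirit of approximate source conditions [7] we measure the smoothness of $e_0$ by

$$\psi(d)=\inf_{w\in Y}\big(\|e_0-A^*w\|^2+d\|w\|\big)^{1/2},\qquad\Psi(d)=\sup_{s\geqslant1}s^{-\vartheta}\psi(sd).$$

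The function $\Psi$ is nondecreasing and bounded by $\|e_0\|$, and $d^{-\vartheta}\Psi(d)$ is nonincreasing. If $e_0\in\mathsf N(A)^\perp$, then $\Psi(d)\to0$ as $d\to0$.

Given $\epsilon_0>0$, we call step $k$ *admissible* if $d_k>R\delta$ and

$$\Psi(d_k)\leqslant\epsilon_0\mu_k. \tag{4.1}$$

Let $\xi_k=b_k-A_ke_k$ be the data error of the linearized equation.

**Proposition 4.1.** *There are constants $\epsilon_0$ and $C$ with the following property. Let $\|e_0\|\leqslant\epsilon_0$, and let the tolerances be arbitrary subject to (2.6). If steps $0,\dots,n-1$ are admissible, then they are well defined, and*

$$x_k\in B_\rho(x^\dagger),\qquad\|e_k\|\leqslant C\Psi(d_k+\delta)\qquad\text{for }k\leqslant n. \tag{4.2}$$

*For $k<n$ we have*

$$d_{k+1}\leqslant\min\{2,m^{-1/2}\}D_k,\qquad\|s_k\|\leqslant C\Psi(d_k),\qquad\|\xi_k\|\leqslant\delta+C\Psi(d_k)d_k, \tag{4.3}$$

*and, for a linear scheme, $i_k^{\alpha/2}d_k\leqslant1$.*

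By (4.3) and (2.6), both $d_k$ and $D_k$ decrease at least by the factor $\sqrt m$ in each step.

**Proof.** We may assume $e_0\ne0$, so that $\Psi>0$. Put $\Theta(d)=\Psi(d)^2/d$. Suppose that $x_k\in B_\rho(x^\dagger)$ and $x_k-x_0=A_k^*u_k$. By (2.1), for every $d>0$ there is a decomposition

$$e_k=h+A_k^*(w-u_k),\qquad\|h\|^2/d+\|w\|\leqslant4\Theta(d). \tag{4.4}$$

Taking the inner product with $e$ shows that

$$e=h+A_k^*\tilde w\quad\Longrightarrow\quad\|e\|\leqslant\|h\|+\big(\|\tilde w\|\,\|A_ke\|\big)^{1/2}. \tag{4.5}$$

By (2.2), $\|A_ke_k\|\leqslant2(d_k+\delta)$. The choice $d=d_k+\delta$ therefore gives

$$\|e_k\|\leqslant C\Psi(d_k+\delta)+C\big((d_k+\delta)\|u_k\|\big)^{1/2}. \tag{4.6}$$

We prove the assertions by induction, together with the existence of $u_k$ such that $u_0=0$ and

$$\|u_k\|\leqslant C_1\Theta(D_{k-1}),\qquad k\geqslant1. \tag{4.7}$$

Constants which depend on $C_1$ are written $C'$. The number $\epsilon_0$ is chosen after $C_1$. Since $d_k+\delta\leqslant3D_{k-1}$, the estimates (4.6) and (4.7) imply the error bound in (4.2).

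Let step $k$ be admissible. By (2.2), (2.6) and (4.2),

$$\|\xi_k\|\leqslant\delta+C'\Psi(d_k)d_k\leqslant\delta+C'\epsilon_0D_k\leqslant D_k/\tau.$$

Take (4.4) with $d=D_k$. Lemma 3.1 applies to $b_k=A_kh+T_k(w-u_k)+\xi_k$, with $M\leqslant C'\Theta(D_k)$. Thus the inner loop terminates with $s_k=A_k^*v_k$. For a linear scheme we obtain $i_k^{\alpha/2}d_k\leqslant C'\Psi(d_k)/\mu_k\leqslant1$.

We have $e_{k+1}=h+A_k^*(w-u_k-v_k)$ and $\|A_ke_{k+1}\|\leqslant D_k+\|\xi_k\|\leqslant2D_k$. By (4.5), $\|e_{k+1}\|\leqslant C'\Psi(D_k)$. Hence $x_{k+1}\in B_\rho(x^\dagger)$ and $\|s_k\|\leqslant C'\Psi(d_k)$. Now (2.2) gives

$$d_{k+1}\leqslant D_k+C_Q\|s_k\|d_k\leqslant(1+C'\epsilon_0)D_k,$$

which completes (4.3).

It remains to verify (4.7) for $u_{k+1}=Q(x_k,x_{k+1})^*(u_k+v_k)$. Fix $\zeta>0$ with $(1+\zeta)^2m^{1/2-\vartheta}<1$. Then fix $\epsilon>0$ such that the factor in lemma 3.1(b) is at most $1+\zeta$. We use part (b) of the lemma if its hypotheses hold, and part (a) otherwise. For small $\epsilon_0$ this gives

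$$\|u_{k+1}\|\leqslant(1+\zeta)\Lambda_k\|u_k\|+C\Theta(D_k),$$

where $\Lambda_k=1+\zeta$ if $\|\xi_k\|\leqslant\epsilon D_k$, and $\Lambda_k=C$ otherwise. Note that if the hypothesis on $h$ fails, then $M\leqslant C\Theta(D_k)$.

Once $C'\epsilon_0\leqslant\epsilon/2$, the second value of $\Lambda_k$ can occur only while $\delta\leqslant D_k\leqslant2\delta/\epsilon$, hence for at most $C$ indices. Since $\Theta(D_j)\leqslant m^{(1/2-\vartheta)(k-j)}\Theta(D_k)$ for $j\leqslant k$, we conclude that

$$\|u_{k+1}\|\leqslant C\sum_{j\leqslant k}(1+\zeta)^{2(k-j)}\Theta(D_j)\leqslant C\Theta(D_k).$$

The last constant is independent of $C_1$, and we take it as $C_1$. □

## 5. Lower bounds for the tolerances

In this section the tolerances are given by (2.5), $\|e_0\|\leqslant\epsilon_0$, steps $0,\dots,n-1$ are admissible, and $d_n>R\delta$. We bound $\mu_n$ from below in terms of

$$L=\log(d_0/d_n).$$

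The first bound holds for every scheme. A small tolerance must have been preceded by many small tolerances, and these have reduced the residual.

**Lemma 5.1.** *We have $\mu_n\geqslant c\exp(-\sqrt{2\ell L})$.*

**Proof.** Let $n\geqslant2$ and $l_k=\max\{0,-\log(2\mu_k)\}$. By (4.3), $\sum_{k<n}l_k\leqslant L$. By (2.7), $l_{k+1}\leqslant l_k+\ell$ for $k\geqslant1$. Hence

$$(l_{k+1}-\ell)_+^2-(l_k-\ell)_+^2\leqslant l_k^2-(l_k-\ell)_+^2\leqslant2\ell\,l_k.$$

Summation gives $l_n\leqslant\ell+l_1+\sqrt{2\ell L}$, and $l_1\leqslant C$. □

For Landweber and Tikhonov–Phillips the feedback provides more. To see this we must compare the residual operators of consecutive steps. Estimates of the following type are known, cf. [10].

**Lemma 5.2.** *For these two schemes, $\|p_r(T_{k+1})-p_r(T_k)\|\leqslant C\|s_k\|$ for all $r$ and all $k<n$.*

**Proof.** Write $T=T_k$ and $T'=T_{k+1}$. Then $T-T'=UT+T'V$ with $U=I-Q(x_{k+1},x_k)$ and $V=Q(x_k,x_{k+1})^*-I$. Both have norm at most $C_Q\|s_k\|$. For Tikhonov–Phillips the claim follows from

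$$p_r(T')-p_r(T)=r\,p_r(T')(T-T')p_r(T).$$

For Landweber let $S=I-T$ and $S'=I-T'$, so that

$$S'^r-S^r=\sum_{j<r}S'^j(T-T')S^{r-1-j}.$$

Sums of consecutive terms $S'^j(UT-T'U)S^{r-1-j}$ telescope, since $UT-T'U=S'U-US$. The same holds for $V$. At the cost of $2(\|U\|+\|V\|)$ we may therefore replace $T-T'$ by $(U+V)T$ for $j<r/2$, and by $T'(U+V)$ for $j\geqslant r/2$. As $t(1-t)^j\leqslant1/(j+1)$ on $[0,1]$, each term then has norm at most $2\|U+V\|/r$. □

**Lemma 5.3.** *For Landweber and for Tikhonov–Phillips, $\mu_n\geqslant c\,\Phi(L)$.*

**Proof.** Let $q_k=\|p_{i_k}(T_k)b_k\|/d_k$. Since $p_r\geqslant(1-\theta)p_{r-1}$ on $[0,\theta]$, the minimality of $i_k$ gives

$$(1-\theta)\mu_k\leqslant q_k<\mu_k.$$

Put $p=p_{i_k}$. The Cauchy–Schwarz inequality yields $\|p(T_k)^2b_k\|\geqslant q_k^2d_k$. By (2.2), $\|b_{k+1}-p(T_k)b_k\|\leqslant C_Q\|s_k\|d_k$. Together with lemma 5.2 we obtain

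$$\|p_{i_k}(T_{k+1})b_{k+1}\|/d_{k+1}\geqslant(1-\omega_k)q_k,\qquad\omega_k=C\|s_k\|/q_k^2. \tag{5.1}$$

So the same number of inner steps cannot give a substantially better reduction the next time.

Let $u=4\mu_n/((1-\theta)\lambda^5)$. Since $\Phi\leqslant1$, we may assume that $u$ is below a small constant, in particular $u<\mu_*$. Let $a\geqslant1$ be the last index before $n$ with $\mu_a>u$. By (2.7),

$$\lambda^{k-a}u\leqslant\mu_k\leqslant u\quad(a<k\leqslant n),\qquad i_k\geqslant\varkappa\,i_{k+1}\quad(a\leqslant k\leqslant n-2),$$

where $\varkappa=1-u/m\geqslant1/4$. In particular $J=n-a-5\geqslant1$. Proposition 4.1 shows that

$$\|s_k\|\leqslant\sqrt{i_k}\,d_k\leqslant(4u)^{k-a-1}\qquad(a<k<n).$$

Therefore $\sum_{a+4\leqslant k<n}\omega_k\leqslant Cu\leqslant1/2$. With $\bar q=(1-\theta)\lambda^4u/2$ we also have

$$q_{a+4}\geqslant2\bar q,\qquad q_{n-1}\leqslant\mu_n/\lambda=\bar q/2.$$

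For Tikhonov–Phillips, $p_{i_{k+1}}\geqslant\varkappa p_{i_k}$. Hence (5.1) gives $q_{k+1}\geqslant\varkappa(1-\omega_k)q_k$ for $a+4\leqslant k\leqslant n-2$. It follows that $\varkappa^J\leqslant1/2$, and so $J\geqslant c/u$.

For Landweber, $p_{i_{k+1}}\geqslant p_{i_k}^{1/\varkappa}$. Jensen's inequality for the normalized spectral measure of $b_{k+1}$ gives $q_{k+1}\geqslant((1-\omega_k)q_k)^{1/\varkappa}$. It follows that $\log(2/\bar q)\leqslant\varkappa^{-J}\log(1/\bar q)$, and so $J\geqslant c/(u|\log u|)$.

Finally, $L\geqslant J|\log(2u)|$ by (4.3). Thus $L\geqslant c|\log u|/u$ in the first case and $L\geqslant c/u$ in the second. In both cases $\Phi(L)\leqslant Cu$. □

## 6. Regularization property and rates

**Theorem 6.1.** *Adopt the assumptions of section 2. Let the inner scheme be cg or satisfy (2.4), let $f_\star$ be given by (2.8), and fix $\vartheta\in\,]0,1/2[$. There is a constant $\varrho_0>0$ with the following property. If*

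$$x^\dagger-x_0=f_\star(A^*A)w,\qquad\|w\|\leqslant\varrho_0,$$

*then `REGINN` with the rule (2.5) is well defined for all $\delta>0$ and all data (1.1). It stops after $N(\delta)\leqslant C(1+|\log\delta|)$ steps, and*

$$\|x^\dagger-x_{N(\delta)}\|\leqslant C\Psi(\delta)\to0\qquad\text{as }\delta\to0.$$

**Proof.** Let $\varrho=\|w\|>0$ and $\phi=-\log\Phi$. In all three cases of (2.8) we have $\phi(0)=0$ and $0\leqslant\phi'(s)\leqslant C/\sqrt s$. Consequently

$$\phi(s+s')\leqslant\phi(s)+C\sqrt{s'},\qquad\phi(s+\phi(s))\leqslant\phi(s)+C. \tag{6.1}$$

Splitting the spectrum of $A^*A$ at $\mathrm e^{-2s}$ gives $e_0=h+A^*\tilde w$ with

$$\|h\|\leqslant\varrho\,\Phi(s),\qquad\|\tilde w\|\leqslant\varrho\sup_{0\leqslant s'\leqslant s}\mathrm e^{s'}\Phi(s')\leqslant C\varrho\,\mathrm e^s\Phi(s).$$

For $d<\varrho$ choose $s$ with $s+\phi(s)=\log(\varrho/d)$. Then $\psi(d)\leqslant C\varrho\,\Phi(s)\leqslant C\varrho\,\Phi(\log(\varrho/d))$. For $d\geqslant\varrho$ we have $\psi(d)\leqslant\varrho$. Another application of (6.1) yields

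$$\Psi(d)\leqslant C\varrho\,\Phi\big(\log_+(\varrho/d)\big). \tag{6.2}$$

Suppose that steps $0,\dots,n-1$ are admissible and $d_n>R\delta$. Then $d_0\leqslant\varrho+\delta\leqslant\varrho+d_0/R$, so $d_0\leqslant C\varrho$. By (6.1), (6.2) and lemmata 5.1 and 5.3,

$$\Psi(d_n)\leqslant C\varrho\,\Phi\big(\log(d_0/d_n)\big)\leqslant C\varrho\,\mu_n.$$

Hence step $n$ is admissible if $\varrho_0$ is small. By induction all steps are admissible, and proposition 4.1 gives the assertions. □

**Corollary 6.2.** *In the setting of theorem 6.1 assume (1.2) instead, with $\|w\|$ sufficiently small depending on $f$.*

*(a) If $f(t)=t^\kappa$ with $0<\kappa\leqslant1/2$, then $\|x^\dagger-x_{N(\delta)}\|=\mathcal O(\delta^{2\kappa/(2\kappa+1)})$ for cg and for every linear scheme.*

*(b) If $f(t)=|\log t|^{-p}$, then $\|x^\dagger-x_{N(\delta)}\|=\mathcal O(|\log\delta|^{-p})$ for Landweber with $p\geqslant1$ and for Tikhonov–Phillips with $p>1$.*

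**Proof.** In all cases $f/f_\star$ is bounded on $]0,\theta]$, so theorem 6.1 applies. The proof of (6.2) also works for $\Phi(s)=(1+s)^{-p}$, which gives (b). In case (a) the same splitting gives $\psi(d)=\mathcal O(d^{2\kappa/(2\kappa+1)})$. For $\kappa<1/2$ it remains to take $\vartheta=2\kappa/(2\kappa+1)$.

For $\kappa=1/2$ take $\vartheta=1/4$. We have $e_k=A_k^*w_k$ with $w_{k+1}=Q(x_k,x_{k+1})^*(w_k-v_k)$. Lemma 3.1(b) with $h=0$ gives

$$\|w_{k+1}\|\leqslant(1+C_Q\|s_k\|)\Big(1+C\sqrt{\|\xi_k\|/D_k}\Big)\|w_k\|.$$

Here $\Psi(d_k)\leqslant Cd_k^{1/4}$, and $\mu_k\geqslant cd_k^{1/8}$ by lemma 5.1. Thus (4.3) yields

$$\|s_k\|\leqslant Cd_k^{1/4},\qquad\|\xi_k\|/D_k\leqslant\delta/D_k+Cd_k^{1/8}.$$

The sequences $d_k$ and $D_k\geqslant\delta$ decrease geometrically. Hence the product of the factors is bounded independently of $\delta$. Finally, $\|e_{N(\delta)}\|^2\leqslant2(R+1)\delta\|w_{N(\delta)}\|$ by (4.5). □

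**Remark 6.3.** Suppose that $\mu_k$ is replaced by $\max\{\mu_k,\mu_{\min}\}$ with a fixed $\mu_{\min}\in\,]0,m]$. Then every step is admissible once $\|e_0\|\leqslant\epsilon_0\mu_{\min}$. Proposition 4.1 gives convergence for all such $e_0\in\mathsf N(A)^\perp$. The need for smoothness, which we establish next, is therefore caused by the rule (2.5) itself.

## 7. Sharpness of the thresholds: counterexamples

In this section $y^\delta=F(x^\dagger)=0$. We take $\delta>0$ so small that neither the discrepancy principle nor the safeguard acts during the finitely many steps considered. Thus $\mu_0=\mu_1=\mu_*$ and $\mu_k=m\tilde\mu_k$.

Each example has one part which drives the tolerance down. A second part stays almost untouched until the tolerance is too small for it. The second part is always the map

$$G(z)=\sigma\big(z_1,\ z_1^2/2+a^3z_2\big),\qquad z\in\mathbb R^2,$$

with $\sigma>0$, $0<a\leqslant1/100$ and starting value $z=(a,0)$. Since

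$$G'(z)=\begin{pmatrix}1&0\\z_1-\tilde z_1&1\end{pmatrix}G'(\tilde z),$$

it satisfies (2.1) with $C_Q=1$.

**Lemma 7.1.** *Let $\|z-(a,0)\|\leqslant a/10$. Then $\|G'(z)\|\leqslant2\sigma$ and $0<\|G(z)\|\leqslant1.2\,\sigma a$. Moreover,*

$$\|G(z)+G'(z)s\|\leqslant\sigma a^2/5\quad\Longrightarrow\quad\|z+s\|\geqslant1/(10a).$$

**Proof.** The first bounds are immediate. With $z^+=z+s$, the hypothesis of the implication gives

$$|z_1^+|\leqslant a^2/5,\qquad|a^3z_2^++z_1z_1^+-z_1^2/2|\leqslant a^2/5.$$

Hence $a^3z_2^+\geqslant0.405a^2-0.2a^2-0.22a^3\geqslant a^2/10$. □

If $G$ is a direct summand of $F$, then a step (2.3) from such a point changes $z$ by at most

$$3a\sigma^2\sup\{|g_{i_k}(t)|:0\leqslant t\leqslant4\sigma^2\}. \tag{7.1}$$

We call a sequence of problems, indexed by all large $n$, *divergent* if it has the following properties.

- The operator $F_n$ is a smooth map of a Euclidean space into itself. It has invertible derivatives and satisfies (2.1) everywhere with $C_Q=1$.
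- It has a zero $x^\dagger$, and the supremum of $\|F_n'\|$ over $B_1(x^\dagger)$ tends to $0$.
- From a given starting point, `REGINN` with (2.5) produces an iterate whose distance from $x^\dagger$ tends to infinity with $n$.

### 7.1. Conjugate gradients

We let the nonlinearity feed tiny components into the residual. Each of them costs *cg* one iteration, and their number decreases by one in each Newton step. The rule responds by lowering the tolerance at the maximal speed.

**Proposition 7.2.** *For cg there is a divergent sequence such that, for every index function $f$ with $f/f_\star\to\infty$ at $0$, the source elements in (1.2) tend to $0$.*

**Proof.** *Construction.* Put

$$K=3\ell+2,\qquad k_0=\big\lceil\sqrt{2Kn/\ell}\,\big\rceil,\qquad\bar k=\max\{k,k_0\},\qquad q_k=\mu_*\lambda^{\bar k}/10.$$

Then $\sum_kq_k=o(1)$ as $n\to\infty$. Let $a_k=q_k^3$ for $k<n$, and $a_n=6\mu_*\lambda^{n-1}$. Define $\sigma_k$ and $\beta_k=\sigma_ka_k$ by

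$$\sigma_0=\mathrm e^{-Kn},\qquad\beta_{k+1}=q_k\beta_k.$$

Then $\sigma_{k+1}\leqslant\lambda^{-3}q_k\sigma_k$. Finally, let $t_k=\sigma_k^2$, $\Delta=\mathrm e^{-n}$ and $\omega=\lambda^{5n}$. We have

$$n2^nt_0/(\Delta\omega)=o(1). \tag{7.2}$$

We work in $\mathbb R^n\times\mathbb R^n\times\mathbb R^2$. The first two factors have orthonormal bases $\mathbf u_0,\dots,\mathbf u_{n-1}$ and $\mathbf v_1,\dots,\mathbf v_n$. On the third factor we take $G$ with $(\sigma,a)=(\sigma_n,a_n)$. Let $\chi$ be a fixed smooth function with $\chi=1$ on $]-\infty,1/4]$ and $\chi=0$ on $[1/2,\infty[$. Set

$$F_n(\xi,\zeta,z)=\sum_{k<n}\sigma_k\xi_k\mathbf u_k+\sum_{l=1}^n\sqrt{l\Delta}\,\zeta_l\mathbf v_l+G(z)+\sum_{k<n}\chi(\xi_k/a_k)\,\mathbf c_k.$$

The vectors $\mathbf c_k$ will be chosen along the iteration, with

$$\mathbf c_k\in\operatorname{span}\{\mathbf u_k,\mathbf v_1,\dots,\mathbf v_n\},\qquad\|\mathbf c_k\|\leqslant Cq_k^4\beta_k. \tag{7.3}$$

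The starting point has $\xi_k=a_k$, $\sqrt{l\Delta}\,\zeta_l=\omega\beta_0$ and $z=(a_n,0)$.

*The iteration.* We claim that $i_k=n-k+1$ for $k<n$. This implies $\mu_k=\mu_*\lambda^{k-1}$ for $1\leqslant k\leqslant n$. We claim further that for $k\leqslant n$ the iterate $x_k=(\xi,\zeta,z)$ has the following properties:

- $|\xi_j|<a_j/4$ for $j<k$;
- the $\xi_j$ with $j\geqslant k$, and $z$, have undergone a relative change of at most $C\sum_{l<k}q_l^2=o(1)$;
- its residual is
$$F_n(x_k)=\sum_{k\leqslant j<n}\sigma_j\xi_j\mathbf u_j+G(z)+\omega\beta_k\sum_{l=1}^{n-k}\mathbf v_l. \tag{7.4}$$

Assume this for some $k<n$, and put $J=n-k$. All terms containing $\chi'$ vanish at $x_k$, so $T=T_k$ is diagonal on the first two factors. After division by $\sigma_k\xi_k$, the vector (7.4) becomes

$$b=\mathbf u_k+b'+\omega'\sum_{l\leqslant J}\mathbf v_l,\qquad\omega/2\leqslant\omega'\leqslant2\omega,\qquad\|b'\|\leqslant2q_k.$$

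Here $b'$ lies in the spectral subspace of $T$ for $[0,Cq_k^2t_k]$, and $1\leqslant\|b\|=1+o(1)$.

For a polynomial $p$ of degree at most $J$, Newton's forward difference formula gives

$$|p(t)-p(0)|\leqslant2^{J+1}\frac t\Delta\max_{0\leqslant l\leqslant J}|p(l\Delta)|,\qquad0\leqslant t\leqslant\Delta. \tag{7.5}$$

If $p(0)=1$ and $\|p(T)b\|\leqslant\|b\|$, the maximum is at most $4/\omega$. By (7.2) we then have $p(t_k)=1+o(1)$, and so $\|p(T)b\|>m\|b\|$. Hence $i_k>J$. On the other hand,

$$p^*(t)=(1-t/t_k)\prod_{l=1}^J\big(1-t/(l\Delta)\big)$$

satisfies $\|p^*(T)b\|\leqslant\|b'\|<\mu_k$. Thus $i_k=J+1$.

Write the *cg* polynomial as $p=p^*+h$, and let $\mathbf r=p(T)(b-b')=h(T)(b-b')$. We have $h(0)=0$, $|h(t_k)|\leqslant\|\mathbf r\|$ and $|h(l\Delta)|\leqslant2\|\mathbf r\|/\omega$. Consider the Lagrange basis for the nodes $0,t_k,\Delta,\dots,J\Delta$ on the interval $[0,t_k]$. The basis polynomial for $t_k$ is bounded by $(1+o(1))t/t_k$. The one for $l\Delta$ is bounded by $2^{J+1}t/\Delta$, as follows from (7.5) after splitting off the factor $(t-t_k)/(l\Delta-t_k)$. By (7.2),

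$$|h(t)|\leqslant2\|\mathbf r\|\,t/t_k,\qquad0\leqslant t\leqslant t_k.$$

The orthogonality (3.3) and $\|p(T)b'\|\leqslant\|p(T)b\|\leqslant\|b'\|$ now give

$$\|\mathbf r\|^2=-\langle p(T)b',h(T)b'\rangle\leqslant Cq_k^4\|\mathbf r\|.$$

Hence $\|\mathbf r\|\leqslant Cq_k^4$, and $|g_{i_k}|\leqslant2/t_k$ on $[0,t_k]$. The step multiplies $\xi_k$ by $p(t_k)=\mathcal O(q_k^4)$ and leaves the $\xi_j$ with $j<k$ fixed. It changes the $\xi_j$ with $j>k$, and by (7.1) also $z$, by a relative amount $\mathcal O(q_k^2)$.

So far the iteration has not depended on $\mathbf c_k,\mathbf c_{k+1},\dots$. With the value of $\xi_k$ before the step we define

$$\mathbf c_k=-\sigma_k\xi_k\mathbf r+\omega\beta_{k+1}\sum_{l<J}\mathbf v_l.$$

This vector satisfies (7.3) and establishes (7.4) for $k+1$.

For $k=n$ we obtain $\mu_nd_n\leqslant1.2\,\mu_n\sigma_na_n=\sigma_na_n^2/5$. By lemma 7.1, the $z$-component of $x_{n+1}$ has norm at least $1/(10a_n)$, which tends to infinity.

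*The operator.* On the first two factors $F_n'(x)$ is the product of $I+\mathcal N(x)$ and a constant invertible diagonal matrix, where

$$\mathcal N(x)=\sum_k\beta_k^{-1}\chi'(\xi_k/a_k)\langle\,\cdot\,,\mathbf u_k\rangle\,\mathbf c_k.$$

By (7.3), the norm and the Lipschitz constant of $\mathcal N$ are at most $C\sum_kq_k^4/a_k=o(1)$. This gives invertibility, (2.1) with $C_Q=1$, and the required smallness of $F_n'$.

There is a zero $x^\dagger$ with $z=0$ and $\xi_k=-\langle\mathbf c_k,\mathbf u_k\rangle/\sigma_k=\mathcal O(q_k^4a_k)$. The matrix $A=F_n'(x^\dagger)$ is diagonal. The component of $e_0$ at the singular value $\sigma_k$, $k\leqslant n$, has modulus at most $2a_k$. The remaining part of $e_0$ belongs to the singular values $\sqrt{l\Delta}$ and has norm at most $\sigma_0/\sqrt\Delta\leqslant\mathrm e^{-n}=o(f_\star(\Delta))$.

*The source element.* Since $a_k\leqslant a_0$ and $Kn\leqslant\ell k_0^2/2$,

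$$|\log\sigma_k|\leqslant Kn+\sum_{j<k}|\log q_j|\leqslant\ell k_0^2+\ell k^2/2+Ck.$$

For $k<n$ and large $n$ this is at most $2\ell\bar k^2$. Thus $f_\star(t_k)\geqslant\lambda^{2\bar k}$ and $\sum_{k<n}a_k/f_\star(t_k)=o(1)$. For $k=n$ the bound is at most $\ell n^2/2+Cn$. Thus $f_\star(t_n)\geqslant c\lambda^n\geqslant ca_n$. Altogether

$$\|w\|\leqslant o(1)+Cf_\star(t_n)/f(t_n)\to0.\qquad\square$$

### 7.2. Linear schemes

Here a single eigenvalue drives the tolerance down. The number of inner steps grows, but too slowly to compensate for the factor $\mu_{\max}$.

We treat Landweber, Tikhonov–Phillips, and the $\nu$-method with $\nu=1$ and $\mu_{\rm start}\leqslant0.1$. Triples below refer to these three cases in this order. For small $\eta>0$ let

$$t=1-\mathrm e^{-\eta},\quad\eta,\quad\eta^2/4,\qquad\qquad P(s)=\mathrm e^{-s},\quad\frac1{1+s},\quad\frac{3(\sin s-s\cos s)}{s^3}.$$

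Then

$$p_r(t)=P(r\eta)+\mathcal O(\eta). \tag{7.6}$$

In the first two cases the error vanishes. In the third case (7.6) holds uniformly for $r\eta\leqslant5$. Indeed, the normalized Jacobi polynomial is

$$p_r(t)={}_2F_1(-r,r+2;\tfrac52;t)=\sum_{l\geqslant0}\frac{(-1)^l}{l!\,(5/2)_l}\prod_{j=1}^l(\varsigma-j^2t)_+,\qquad\varsigma=(r+1)^2t.$$

Each product differs from $\varsigma^l$ by at most $l^3\varsigma^{l-1}t$, and the series with $\varsigma^l$ in place of the product equals $P((r+1)\eta)$.

The function $P$ decreases strictly from $1$ to $0$, in the third case on the interval up to its first zero $4.493\ldots$, which is simple. Let $Z$ be the inverse function on $]0,1[$. We have $|\mu Z'(\mu)|\leqslant CZ(\mu)$ for $\mu$ bounded away from $1$. For $v\leqslant\mu_*$,

$$\log\frac{Z(v/2)}{Z(v)}\leqslant\frac C{|\log v|},\quad C,\quad Cv. \tag{7.7}$$

We also need that $W(\mu)=(1-\mu)/Z(\mu)$ satisfies

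$$(\log W)'\geqslant c\qquad\text{on }]0,\mu_*]. \tag{7.8}$$

With $s=Z(\mu)$ this derivative equals $1/(s|P'(s)|)-1/(1-P(s))$. In the first two cases it is positive and tends to infinity as $\mu\to0$. In the third case $s|P'(s)|=3P(s)-3\sin s/s$. By compactness it suffices to show that $4P(s)-3\sin s/s<1$ wherever $0\leqslant P(s)\leqslant0.1$. The function $-\sin s/s$ increases up to the first zero of $P$. For $s\leqslant4.05$ it is below $0.195$. For larger $s$ it is below $0.218$, and there $P(s)<0.08$. This proves (7.8).

The next lemma concerns the limit of the rule (2.5) as $\eta\to0$.

**Lemma 7.3.** *There are constants $m'\in\,]m,1[$ and $c_1\in\,]0,1]$ such that for every large $n$ there are numbers $\bar\mu_0=\bar\mu_1=\mu_*,\bar\mu_2,\dots,\bar\mu_n$ with*

$$m'\leqslant\bar\mu_k/\bar\mu_{k-1}\leqslant1\quad(2\leqslant k<n),\qquad\bar\mu_n=(1+c_1)\bar\mu_{n-1},$$

$$\bar\mu_{k+1}=m\Big(1-\frac{Z_{k-1}}{Z_k}(1-\bar\mu_k)\Big),\qquad\log\frac{Z_k}{Z_{k-1}}\geqslant(m'-m)\bar\mu_k\qquad(1\leqslant k<n). \tag{7.9}$$

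*Here $Z_k=Z(\bar\mu_k)$ for $k\geqslant1$, and $(1-\mu_{\rm start})Z_1\leqslant Z_0<Z_1$. The number of $\bar\mu_k$ above any fixed positive level is bounded independently of $n$. In particular $u=\bar\mu_{n-1}\to0$. Moreover,*

$$\sum_{k\leqslant n}|\log\bar\mu_k|\leqslant CH(u),\qquad H(u)=\frac1u,\quad\frac{|\log u|}u,\quad|\log u|^2. \tag{7.10}$$

**Proof.** We regard $\bar\mu_2$ as a free parameter. The equation in (7.9) then defines $Z_0$ for $k=1$, and it defines $\bar\mu_{k+1}$ for $k\geqslant2$. Let $r_k=\bar\mu_k/\bar\mu_{k-1}$. For $k\geqslant2$ the recursion can be written as

$$\bar\mu_{k+1}=m\Big(1-(1-\bar\mu_{k-1})\frac{W(\bar\mu_k)}{W(\bar\mu_{k-1})}\Big).$$

If $r_k=1$, then $r_{k+1}=m$. If $0<r_k\leqslant1$ and $\bar\mu_{k-1}\leqslant\mu_*$, then (7.8) gives

$$r_{k+1}\geqslant\frac m{r_k}\big(1+c(1-r_k)\big).$$

We can therefore fix $m'>m$ close to $m$, and $c_1>0$, such that $r_k=m'$ implies $r_{k+1}\geqslant1+c_1$.

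We start with $\bar\mu_2\in[m'\mu_*,\mu_*]$. Suppose that $r_2,\dots,r_k$ take values in $[m',1]$ on a compact parameter interval, and that $r_k$ attains both endpoints. Then the continuous function $r_{k+1}$ attains the value $m$ and a value of at least $1+c_1$. Hence it maps some subinterval onto $[m',1]$, and it equals $1+c_1$ somewhere. Induction gives the required sequence.

The bounds for $Z_0$ follow from $Z_0/Z_1=(1-\bar\mu_2/m)/(1-\mu_*)$. The inequality in (7.9) follows from

$$(m'-m)\bar\mu_k\leqslant\bar\mu_{k+1}-m\bar\mu_k=m(1-\bar\mu_k)(1-Z_{k-1}/Z_k).$$

Summing it shows that at most $2+Cv^{-1}\log(Z(v/2)/Z(v))$ indices $k<n$ satisfy $v/2<\bar\mu_k\leqslant v$. The remaining assertions follow from (7.7) by summation over $v=2^{-j}\mu_*\geqslant u$. □

This orbit is unstable. We must show that the actual algorithm, with integer counts and with $G$ present, can follow it.

**Proposition 7.4.** *In each of the three cases there is a divergent sequence with the following property. We have $\|e_0\|\leqslant Cu$, where $u\to0$, and $e_0$ lies in the spectral subspace of $A^*A$ for $[\sigma^2,1]$, where $\sigma\to0$ and $|\log\sigma|\leqslant CH(u)$.*

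**Proof.** *Construction.* Take the sequence of lemma 7.3 and put $\Pi_k=\prod_{j<k}\bar\mu_j$. We shall fix a large constant $C_0\geqslant2$ and then a small constant $\omega>0$. The constants implied by $\mathcal O$ below depend on neither. Let

$$\varepsilon_k=\omega\,C_0^{k-n}\,\Pi_{n+1}/\Pi_{k+1},\qquad0\leqslant k\leqslant n.$$

Thus $\varepsilon_n=\omega$, $\varepsilon_k=\varepsilon_{k+1}\bar\mu_{k+1}/C_0$ and $\sum_k\varepsilon_k\leqslant2\omega$. By lemma 7.3 the products $\prod_{k<j\leqslant n}(C_0\bar\mu_j)$ are bounded uniformly in $k$ and $n$. For small $\omega$ we therefore have

$$(\omega\,\Pi_{n+1}/\Pi_{k+1})^2\leqslant\varepsilon_k. \tag{7.11}$$

Put $\eta=(\varepsilon_0\Pi_{n+1})^2$, with the corresponding $t$, and let

$$F_n(\xi_1,\xi_2,z)=\big(t^{1/2}\xi_1,\ t^{1/4}\xi_2,\ G(z)\big),\qquad a=100u/\omega,\qquad\sigma a=\omega\,\Pi_{n+1}t.$$

Here $x^\dagger=0$. Let $\varkappa_0=\mu_*/P(Z_0)\in\,]\mu_*,1[$ and $\varkappa_k=1$ for $k\geqslant1$, so that $\varkappa_kP(Z_k)=\bar\mu_k$. Choose $x_0$ such that $z=(a,0)$ and the first two components of $F_n(x_0)$ are $\varkappa_0t$ and $(1-\varkappa_0^2)^{1/2}t$.

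Then $\|e_0\|\leqslant2\sqrt t+a\leqslant Cu$ and $\sigma\leqslant t$. Since (7.10) implies $n\leqslant CH(u)$, it also gives $|\log\sigma|\leqslant CH(u)$. Only the behaviour of the iteration remains to be verified.

*The iteration.* We show inductively for $0\leqslant k\leqslant n$ that

$$|\mu_k/\bar\mu_k-1|\leqslant\varepsilon_k. \tag{7.12}$$

Simultaneously we show, for $1\leqslant k\leqslant n+1$, that:

- the first component of $F_n(x_k)$ lies within a factor $2$ of $\Pi_kt$;
- its second component is $\mathcal O(\sqrt\eta\,t)$;
- $\|z-(a,0)\|\leqslant a/10$.

Consider step $k\leqslant n$. By (2.4), $|p_r(\sqrt t)|=\mathcal O(\sqrt\eta)$ whenever $r\eta\geqslant Z_0/2$. The induction hypothesis, (7.11) and $|p_r|\leqslant1$ give

$$\|p_r(T_k)b_k\|^2/d_k^2=\varkappa_k^2\,p_r(t)^2\big(1+\mathcal O(\varepsilon_k)\big)+\Omega_r,\qquad\Omega_r\geqslant0.$$

Here $\Omega_r=\mathcal O(\varepsilon_k\bar\mu_k^2)$, provided that $r\eta\geqslant Z_0/2$ in the case $k=0$.

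Now use (7.6), (7.12) and $\eta\leqslant\varepsilon_k\bar\mu_k$. For a constant $C$ independent of $C_0$ and $\omega$, the inner loop continues while $P(r\eta)\geqslant(1+C\varepsilon_k)P(Z_k)$. It stops no later than at the first $r$ with $P(r\eta)\leqslant(1-C\varepsilon_k)P(Z_k)$. Since $P$ is Lipschitz continuous and $|\mu Z'|\leqslant CZ$, we obtain

$$\frac{P(i_k\eta)}{P(Z_k)},\quad\frac{p_{i_k}(t)}{P(Z_k)},\quad\frac{i_k\eta}{Z_k}\quad=\quad1+\mathcal O(\varepsilon_k). \tag{7.13}$$

As $\sum_k\varepsilon_k\leqslant2\omega$, this yields the claims on the first two components for $k+1$. Further, $i_k=\mathcal O(1/(u\eta))$. By (7.1), the step moves $z$ by $\mathcal O(at/u^2)=\mathcal O(a\varepsilon_0^2)$. All $n+1$ steps together move it by $o(a)$.

The estimate (7.12) is trivial for $k\leqslant1$. For $1\leqslant k<n$ we have $\varepsilon_{k-1}\leqslant\varepsilon_k\leqslant2\bar\mu_k/C_0$. If $C_0$ is large, (7.9) and (7.13) imply $i_k>i_{k-1}$. The first branch of (2.5) applies, and

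$$|\mu_{k+1}-\bar\mu_{k+1}|=\mathcal O(\varepsilon_k)\leqslant C_0\varepsilon_k=\varepsilon_{k+1}\bar\mu_{k+1}.$$

This completes the induction.

*The last step.* Since $\bar\mu_n=(1+c_1)\bar\mu_{n-1}$, relation (7.13) gives $P(i_n\eta)>P(i_{n-1}\eta)$ for small $\omega$. Hence $i_n<i_{n-1}$ and $\mu_{n+1}=\lambda\mu_n\leqslant4u$. Also $d_{n+1}\leqslant3\Pi_{n+1}t$. Therefore

$$\mu_{n+1}d_{n+1}\leqslant12u\sigma a/\omega\leqslant\sigma a^2/5.$$

Lemma 7.1 gives $\|x_{n+2}\|\geqslant1/(10a)\to\infty$. □

### 7.3. A single compact operator

**Theorem 7.5.** *Let the inner scheme be Landweber, Tikhonov–Phillips or cg, and fix any parameters as in section 2. There is a compact operator $F$, defined on the unit ball of a Hilbert space, with $F(0)=0$ and with the following properties for $x^\dagger=0$.*

*(a) $F$ satisfies (2.1) with $C_Q=1$, and $\|F'\|\leqslant1/2$. Every $F'(x)$ is injective and has dense range.*

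*(b) Let $f$ be an index function with $f(t)/f_\star(t)\to\infty$ as $t\to0$, and let $\varrho>0$. Then there is an $x_0$ satisfying (1.2) with $\|w\|\leqslant\varrho$ for which the algorithm breaks down. More precisely, for $y^\delta=0$ and all sufficiently small $\delta>0$, `REGINN` with the rule (2.5) leaves the unit ball before the discrepancy principle is met.*

*The same holds for the $\nu$-method with $\nu=1$ and $\mu_{\rm start}\leqslant0.1$, with $f_\star(t)$ replaced by $\exp(-\sqrt{c_\nu|\log t|})$ for some $c_\nu>0$ depending on the parameters.*

**Proof.** Take the divergent sequence of proposition 7.2 or 7.4. Translate the zeros to the origin and let $F=\bigoplus_{n\geqslant n_0}F_n$ with $n_0$ large. Then (a) holds with a block diagonal $Q$. On the unit ball $F$ is a uniform limit of bounded continuous maps with finite-dimensional range, so it is compact. An iteration started in one summand stays in that summand.

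It remains to see that the source elements tend to zero. For *cg* this is part of proposition 7.2. For the linear schemes, proposition 7.4 gives $\|w\|\leqslant Cu/f(\sigma^2)$. For Landweber and Tikhonov–Phillips we have

$$f_\star(\sigma^2)\geqslant\Phi(CH(u))\geqslant cu.$$

For the $\nu$-method, $\exp(-\sqrt{c_\nu|\log\sigma^2|})\geqslant u$ if $c_\nu$ is small. In every case $\|w\|\to0$. □

**Remark 7.6.** If the variable $z_2$ is deleted from $G$, the proof of lemma 7.1 shows that the final tolerance cannot be met at all. The rest of the construction is unaffected. In this variant the ranges are not dense, and the breakdown is an inner loop which never terminates. It cannot be avoided by enlarging the domain of $F$.

## 8. Discussion and conclusion

The analyses of inexact Newton regularizations known to us keep the tolerances away from zero by assumption. Hanke [3, 4] uses a fixed tolerance for the Levenberg–Marquardt and Newton-*cg* methods. Rieder [15–17] admits variable tolerances above a bound given by the nonlinearity, and obtains suboptimal Hölder rates. Lechleiter and Rieder [12] prove convergence for a general class of inner schemes, again with such a bound. Order optimality was shown by Hanke [5] for the Levenberg–Marquardt scheme. Jin [9, theorem 2.1] proved it for four linear schemes, including Landweber and Tikhonov–Phillips, with a constant tolerance $\mu$ and $R\mu>2$.

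None of these results covers the rule (2.5) unless one assumes that its tolerances happen to stay large enough. Theorem 7.5 shows that this assumption can fail arbitrarily close to the solution. Theorem 6.1 and corollary 6.2 do without it. The phenomenon is specific to ill-posed problems, since near a regular zero small tolerances only speed up the outer iteration [1].

Several ingredients come from elsewhere. The propagation of source elements along the iteration goes back to [15]. The bound for $\pi_r$ in lemma 3.1 follows Nemirovskii's analysis [13], see also [2]. The Cauchy–Schwarz step behind (5.1) is akin to the fact that successive cycles of restarted GMRES for a normal matrix cannot improve their reduction factors [18]. Defining the operator along the iteration, as in proposition 7.2, is the resisting oracle technique of [14].

In [15, section 8] the behaviour of Newton-*cg* under the dynamic rule was left open, and *cg* was expected to be more delicate than the $\nu$-methods. We have found that both are order optimal under small Hölder source conditions with $\kappa\leqslant1/2$. We have also found that both can fail under every logarithmic source condition, the $\nu$-method at least for $\nu=1$ and $\mu_{\rm start}\leqslant0.1$. Among the schemes in theorem 7.5, only Landweber and Tikhonov–Phillips are safe under a logarithmic source condition. We have not determined the exact threshold for the $\nu$-methods or for the truncated singular value decomposition.

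Logarithmic source conditions are the natural ones for exponentially ill-posed problems [8], and `REGINN` is applied to such problems, for instance to impedance tomography [11]. Our counterexamples are artificial and do not show that a breakdown occurs in any particular application. They involve extremely small residuals, and section 5 shows that a very small tolerance can only follow a very large reduction of the residual. This is consistent with the good performance reported in [15]. A guarantee without smoothness assumptions requires a change of the rule, and by remark 6.3 a fixed positive lower bound on the tolerances is enough.
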